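# Composing Two-Operator Splitting Methods for Solving Variational Inclusions of Several Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+B_1x+\dots+B_mx$ in a Hilbert space. Here $A$ is maximally monotone, and each monotone map $B_i$ lies in a class defined by inequalities that are affine in inner products. Suppose that for each $i$ a method with fixed coefficients is given for $0\in Ax+B_ix$, with a guarantee valid for every maximally monotone $A$. We prove that these methods can be merged into one that evaluates $B_i$ no more often than the $i$th method does. Its restricted gap is at most the sum of the given gap bounds. For Lipschitz classes the same holds for the residual, up to a factor 4, and a computable test lets the method select the classes from given lists. For Lipschitz classes and strongly monotone $A$, we also merge arbitrary deterministic algorithms. The result is a randomized method that halves the mean squared error. Its expected number of evaluations of each $B_i$ is within a factor $O(m\log 2m)$ of the deterministic complexity of the $i$th two-operator problem.

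**Keywords** Variational inclusion · Maximal monotonicity · Splitting method · Oracle complexity

**Mathematics Subject Classification** 47H05 · 65K15 · 90C60

## 1 Introduction

Tseng's forward-backward-forward method [23] solves the two-operator inclusion

$$\text{find } x^*\in H \text{ such that } 0\in Ax^*+Bx^*, \tag{VI}$$

where $H$ is a real Hilbert space, $A$ is maximally monotone, and $B$ is monotone and Lipschitz continuous. It uses the resolvents $J_{\tau A}=(I+\tau A)^{-1}$ and the values of $B$. Boţ and Csetnek [5] added inertial terms. Cholamjiak, Hieu and Muu [9] showed that the stepsizes of the inertial method can be found during the run, with no Lipschitz constant supplied.

The composite applications in [5, 9, 10] contain several single-valued operators, such as gradients, linear couplings and inverses coming from parallel sums. They have the form

$$\text{find } x^*\in H \text{ such that } 0\in Ax^*+B_1x^*+\dots+B_mx^*. \tag{SVI}$$

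Those papers reduce (SVI) to (VI) by adding the $B_i$. Every summand is then evaluated as often as the hardest one, and its own structure goes unused. Suppose instead that we have a good method for each problem $0\in Ax+B_ix$. Can we solve (SVI) while evaluating each $B_i$ only as often as its own method does? Nesting the methods does not achieve this, because it multiplies their counts.

Positive answers for particular classes are known as *sliding*. Lan [15] treated a smooth and a nonsmooth convex function. Lan and Ouyang treated two smooth functions [16], and a gradient plus a monotone Lipschitz operator [17]. Kovalev and Borodich [14] treated finite sums of gradients and monotone Lipschitz operators. A parameter-free version for two convex functions was given in [24]. Each of these algorithms was designed and analyzed for its own classes.

We show that sliding is a general property of splitting methods. Our results hold for the *quadratic classes* of Definition 2.1, which include Lipschitz, Hölder, cocoercive, cyclically monotone, $n$-cyclically monotone and angle-bounded operators. The given two-operator guarantees must hold for every maximally monotone $A$.

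1. Methods with fixed coefficients and gap bounds $e_i$ can be merged into a method with gap bound $\sum_i e_i$, with no additional evaluation of any $B_i$ (Theorem 3.4).
2. For Lipschitz classes, residual bounds $e_i$ give the residual bound $4\sum_i e_i$ (Theorem 3.5).
3. In the residual version, each summand can be tested separately. This gives a weakly convergent method that needs only a list of candidate Lipschitz classes, with a method for each (Theorem 4.2).
4. For Lipschitz classes and strongly monotone $A$, the given methods may be arbitrary deterministic algorithms. One randomized method then matches all $m$ deterministic two-operator complexities at once, in expectation and up to a factor $O(m\log 2m)$ (Theorem 5.1). Resolvents are not counted in this statement.

To our knowledge, no composition theorem of this generality was known. The coefficients of the merged method come from a separation argument, so they are not explicit in general. Section 6 gives them in two basic cases.

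Several ingredients have precedents. Representing a worst-case bound by multipliers is the idea of performance estimation [12, 21]. It was used in [11] to replace subspace searches by fixed coefficients, and in [4] to carry optimized methods over to composite minimization. Factoring a multiplier into causal parts goes back to Zames and Falb [26]; see also [6] for algorithms viewed as dissipative networks. Averaging an inner trajectory under a fixed proximal term is taken from sliding [15].

Section 2 contains the definitions and three lemmas. Section 3 constructs the merged method, Sect. 4 removes the prior constants, and Sect. 5 treats arbitrary deterministic algorithms. Applications follow in Sect. 6.

## 2 Preliminaries

Standard facts on monotone operators can be found in [3].

**Definition 2.1** A *quadratic condition* on $B:H\to H$ is an inequality $q\le c$, required for all $x_1,\dots,x_n\in H$. Here $c\in\mathbb R$, and $q$ is a fixed linear combination of inner products among the vectors $x_j-x_k$ and $Bx_j-Bx_k$. A *quadratic class* $\mathcal C$ consists of all monotone maps, on all real Hilbert spaces, that satisfy a given family of such conditions. We assume that it contains the zero maps. It is a *Lipschitz class* if all the constants $c$ are zero and one condition is $\|Bx_1-Bx_2\|^2\le L^2\|x_1-x_2\|^2$.

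For example, $\|Bx-By\|\le L\|x-y\|^\nu$ with $0\le\nu\le1$ is a family of quadratic conditions, since $t^\nu$ is an infimum of affine functions. The following properties come directly from the definition.

- **(P1)** If $B\in\mathcal C$, then $B(\cdot+p)-b\in\mathcal C$ for all $p,b$.
- **(P2)** Let $B,B'\in\mathcal C$ act on $H,H'$, and let $0<\theta<1$. Give $H\times H'$ the inner product $\theta\langle\cdot,\cdot\rangle_H+(1-\theta)\langle\cdot,\cdot\rangle_{H'}$. Then the *mixture* $(x,x')\mapsto(Bx,B'x')$ lies in $\mathcal C$.
- **(P3)** A Lipschitz class is closed under $B\mapsto tB(\cdot/t)$ for $t>0$, under $B\mapsto B\oplus0$, and under restriction to closed invariant subspaces.
- **(P4)** If the maps $B_\iota$ lie in a Lipschitz class and $B_\iota0=0$, then so does their ultraproduct.

In (P4), the ultraproduct space [13] consists of bounded families modulo null families, and inner products are limits along the ultrafilter.

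All methods start at the origin. Other starting points are handled by translation, using (P1).

**Definition 2.2** A *scheme* is a finite list of steps followed by an output rule. Each step forms a prescribed linear combination $c$ of the vectors produced so far.

- A *forward step* produces $Bc$.
- The $k$th *backward step*, with argument $c_k$ and prescribed $\tau_k>0$, computes $z_k=J_{\tau_kA}c_k$ and produces $a_k=(c_k-z_k)/\tau_k\in Az_k$.

The output $\hat x$ is a prescribed linear combination of the produced vectors. In a *free run* there is no operator $A$: the $a_k$ are arbitrary vectors, and $z_k:=c_k-\tau_ka_k$.

Inertial, anchored and restarted methods with preset parameters are schemes. We write $K$ for the number of backward steps.

Fix $D>0$. A scheme has *gap bound* $e$ on $\mathcal C$ if, for all $B\in\mathcal C$ and all maximally monotone $A$,

$$\langle v,\hat x-y\rangle\le e\qquad\text{whenever } v\in(A+B)y,\ \|y\|\le D.$$

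It has *residual bound* $e>0$ if its last step is backward and, for all such $A$ and $B$,

$$\|a_K+Bz_K\|\le e\|x^*\|\qquad\text{whenever } 0\in(A+B)x^*.$$

Schemes and bounds for (SVI) are defined in the same way, with each forward step evaluating one $B_i$.

**Lemma 2.3** *Let $G$ be a convex set of vectors $(f,g_1,\dots,g_n)$. Suppose that some point of $G$ has all $g_j>0$, and that $f\le0$ at every such point. Then there are $\lambda_j\ge0$ with $f+\sum_j\lambda_jg_j\le0$ on $G$.*

*Proof* Separate $G$ from the open positive orthant. This gives a nonzero $(\lambda_0,\dots,\lambda_n)\ge0$ with $\lambda_0f+\sum_j\lambda_jg_j\le0$ on $G$. A point with all $g_j>0$ shows that $\lambda_0>0$. □

We call $A$ *regular* if it is a Lipschitz continuous, strongly monotone map from $H$ to $H$.

**Lemma 2.4** *If finitely many pairs satisfy $\langle a_k-a_l,z_k-z_l\rangle>0$ for $k\ne l$, then $a_k=Az_k$ for some regular $A$.*

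*Proof* For small $\delta>0$, the map $z_k\mapsto\delta(a_k-\delta z_k)$ is firmly nonexpansive. By the Kirszbraun–Valentine theorem it has a firmly nonexpansive extension $F$ to $H$. Take $A=\delta I+F/\delta$. □

**Lemma 2.5** *Let $P$ be a finite partially ordered set in which the predecessors of each element form a chain. Let $X$ be a positive semidefinite matrix indexed by $P$, with $X_{pq}=0$ for incomparable $p,q$. Then $X=\sum_pr_pr_p^{\top}$, where $r_p=(r_{pq})_q$ is supported on $\{q\preceq p\}$, and $r_p=0$ whenever $r_{pp}=0$.*

*Proof* Take a maximal element $p$. If $X_{pp}=0$, its column vanishes and we put $r_p=0$. Otherwise put $r_p=X_{\cdot p}/\sqrt{X_{pp}}$. The matrix $X-r_pr_p^\top$ is positive semidefinite and vanishes in row and column $p$. It still vanishes at incomparable pairs, because $r_p$ is supported on a chain. Continue by induction. □

## 3 A Multirate Splitting Method

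**Assumption A** The operator $A$ is maximally monotone, and $B_i$ belongs to a quadratic class $\mathcal C_i$ for $i=1,\dots,m$.

We first give a scheme its own clock. A *module* is a scheme whose backward steps carry rows $r_k=(r_{k1},\dots,r_{kk})$, with $r_k=0$ whenever $r_{kk}=0$. Put

$$s_k=\sum_{l\le k}r_{kl},\qquad \alpha_k=\sum_{l\le k}r_{kl}a_l,\qquad \zeta_k=\sum_{l\le k}r_{kl}z_l.$$

The module reads a piecewise constant *input* $z(t)\in H$ and builds a free run. Forward steps take no time. Backward step $k$ is executed as follows.

- If $s_k=0$, choose $a_k$ so that $\alpha_k=0$, with $a_k=0$ when $r_k=0$. This takes no time.
- If $s_k\ne0$, *post* the pair $(\hat c_k,\tau_k)$ for a time interval of length $s_k^2$, where
$$\hat c_k=\frac1{s_k}\Big(r_{kk}c_k+\sum_{l<k}r_{kl}(z_l+\tau_ka_l)\Big).$$
On this interval put $a(t)=(\hat c_k-z(t))/\tau_k$. At its end, choose $a_k$ so that $\alpha_k/s_k$ equals the mean of $a(t)$ over the interval.

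The *lifetime* of the module is $T=\sum_ks_k^2$.

**Algorithm 3.1** [Multirate splitting method]

**Initialization:** Take one module for each $B_i$, and start all of them at time 0.

**Iterative steps:** Let $(\hat c^{\,i},\tau^i)$ be the pair currently posted by module $i$.

1. Compute
$$\tau=\Big(\sum_i\frac1{\tau^i}\Big)^{-1},\qquad z=J_{\tau A}\Big(\tau\sum_i\frac{\hat c^{\,i}}{\tau^i}\Big).$$
2. Give the input $z(t)=z$ to all modules until some post expires.
3. Advance each module whose post has expired to its next post.

All interval lengths and coefficients are fixed in advance, so the algorithm is a scheme for (SVI). If $a^i(t)$ is the function $a(t)$ of module $i$, step 1 says that

$$\sum_ia^i(t)\in Az(t).\tag{3.1}$$

**Lemma 3.2** *For every module, every input and all $a^\circ,z^\circ\in H$,*

$$\int_0^T\langle a(t)-a^\circ,z(t)-z^\circ\rangle\,dt\le\sum_k\langle\alpha_k-s_ka^\circ,\zeta_k-s_kz^\circ\rangle.\tag{3.2}$$

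*If $X=\sum_kr_kr_k^\top$, then the right side equals $\sum_{k,l}X_{kl}\langle a_k-a^\circ,z_l-z^\circ\rangle$, and $T=\sum_{k,l}X_{kl}$.*

*Proof* A step with $s_k=0$ contributes zero to both sides. Let $s_k\ne0$, and let $\bar a,\bar z$ be the means of $a(t),z(t)$ over its interval $I_k$. Since $z_k+\tau_ka_k=c_k$, we have $\zeta_k+\tau_k\alpha_k=s_k\hat c_k$. Also $\alpha_k=s_k\bar a$ and $\bar z+\tau_k\bar a=\hat c_k$, so $\zeta_k=s_k\bar z$. Finally,

$$\int_{I_k}\langle a(t)-a^\circ,z(t)-z^\circ\rangle\,dt=s_k^2\langle\bar a-a^\circ,\bar z-z^\circ\rangle-\frac1{\tau_k}\int_{I_k}\|z(t)-\bar z\|^2dt.$$

Summation gives (3.2). The remaining statements follow by expanding $X$. □

The next lemma is the main step. It turns a guarantee for all monotone $A$ into an inequality for all inputs, including those that come from no monotone operator.

**Lemma 3.3** *Consider a scheme and a quadratic class $\mathcal C$.*

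(a) *If the scheme has gap bound $e$, there is a module of lifetime 1 such that*

$$\int_0^1\langle a(t)+By,z(t)-y\rangle\,dt\le e\tag{3.3}$$

*for every $B\in\mathcal C$, every input and every $\|y\|\le D$.*

(b) *If $\mathcal C$ is a Lipschitz class and the scheme has residual bound $e$, there is a module, followed by one final backward step $(c_K,\tau_K)$, such that*

$$\frac{\|v\|^2}{4e}+\langle v,p\rangle+\int_0^T\langle a(t)-\hat a,z(t)-p\rangle\,dt\le0\tag{3.4}$$

*for every $B\in\mathcal C$, every input and every $p\in H$. Here $\hat a=(c_K-p)/\tau_K$ and $v=\hat a+Bp$.*

*In both cases the numbers of forward and backward steps do not increase.*

*Proof* (a) Suppose that two backward steps $l<k$ give $z_k=z_l$ for every $B\in\mathcal C$ and every regular $A$. Then also $a_k=a_l$ in these runs, so we may delete step $k$ and use $a_l$ in its place. After finitely many deletions no such pair remains. The guarantee still holds for regular $A$.

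Consider all free runs with $B\in\mathcal C$, together with vectors $y,a_y$ such that $\|y\|\le D$. To each, associate the numbers

$$f=\langle a_y+By,\hat x-y\rangle-e,\qquad g_{kl}=\langle a_k-a_l,z_k-z_l\rangle\ \ (l<k),\qquad g_k=\langle a_k-a_y,z_k-y\rangle.$$

Let $G$ be the set of the resulting vectors. Two free runs combine componentwise into a free run for the mixture in (P2), so $G$ is convex.

For each pair $l<k$, some true run with regular $A$ has $z_k\ne z_l$, and hence $g_{kl}>0$. In any such run, choose $y$ different from all $z_j$ and put $a_y=Ay$. Then all $g_j$ are positive and all $g_{jj'}$ are nonnegative. By mixing, $G$ has a point at which all the $g$'s are positive. At every such point, Lemma 2.4 shows that the free run is a true run for a regular $A$ with $a_y=Ay$, so $f\le0$.

Lemma 2.3 gives $\lambda_{kl},w_k\ge0$ with

$$f+\sum_{l<k}\lambda_{kl}g_{kl}+\sum_kw_kg_k\le0\quad\text{on }G.$$

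The left side is affine in the free vector $a_y$. Its coefficient $\hat x-y-\sum_kw_k(z_k-y)$ must therefore vanish. Varying $y$ gives $\sum_kw_k=1$.

Let $\delta_k$ denote the coordinate vectors, and put

$$X=\operatorname{diag}(w)+\sum_{l<k}\lambda_{kl}(\delta_k-\delta_l)(\delta_k-\delta_l)^\top.$$

This matrix is positive semidefinite, and its entries sum to 1. Taking $a_y=-By$, we obtain in every free run

$$\sum_{k,l}X_{kl}\langle a_k+By,z_l-y\rangle\le e.\tag{3.5}$$

Factor $X$ by Lemma 2.5, with the natural order, and apply Lemma 3.2.

(b) Put $\lambda=2e$ and apply the scheme to $A+\lambda I$ and $B$. Since $J_{\tau(A+\lambda I)}c=J_{\tau A/(1+\tau\lambda)}\big(c/(1+\tau\lambda)\big)$, this is a scheme for $A$ and $B$ with the same numbers of steps. Let $(z_K,a_K)$ be its last pair in the graph of $A$, and put $v=a_K+Bz_K$.

The operator $A+B+\lambda I$ has a zero $x_\lambda$. By the guarantee and strong monotonicity,

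$$\|v+\lambda z_K\|\le e\|x_\lambda\|\le e\|z_K\|+\tfrac12\|v+\lambda z_K\|.$$

Hence $\|v+\lambda z_K\|\le\lambda\|z_K\|$. Squaring gives

$$f:=\frac{\|v\|^2}{4e}+\langle v,z_K\rangle\le0$$

for every maximally monotone $A$.

Delete repeated steps as in (a). If the last step repeats step $l$, end the scheme at step $l$. The argument of (a), with this $f$ and only the constraints $g_{kl}$, gives $f+\sum_{l<k}\lambda_{kl}g_{kl}\le0$ in every free run. Equivalently,

$$f+\sum_{k,l<K}X_{kl}\langle a_k-a_K,z_l-z_K\rangle\le0,$$

where $X$ is defined as above on the first $K-1$ indices, with $w_k=\lambda_{Kk}$. Factor $X$ to obtain rows for these steps. The last vector $a_K$ is free, and $a_K=\hat a$ gives $z_K=p$. Lemma 3.2 with $(a^\circ,z^\circ)=(\hat a,p)$ yields (3.4). □

**Theorem 3.4** *For each $i$, suppose that a scheme with $N_i$ forward and $K_i$ backward steps has gap bound $e_i$ on the quadratic class $\mathcal C_i$. Then there is a scheme for (SVI) with gap bound $e_1+\dots+e_m$ under Assumption A. It evaluates $B_i$ at most $N_i$ times and uses at most $\sum_iK_i$ resolvents.*

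*Proof* Run Algorithm 3.1 on $[0,1]$ with the modules of Lemma 3.3(a), and output $\hat x=\int_0^1z(t)\,dt$. Let $a_y\in Ay$ and $\|y\|\le D$. By (3.1), the monotonicity of $A$ and (3.3),

$$\Big\langle a_y+\sum_iB_iy,\ \hat x-y\Big\rangle\le\sum_i\int_0^1\langle a^i(t)+B_iy,z(t)-y\rangle\,dt\le\sum_ie_i.$$

One resolvent is used on each cell of the common refinement of the $m$ partitions of $[0,1]$. □

**Theorem 3.5** *For each $i$, suppose that a scheme with $N_i$ forward and $K_i$ backward steps has residual bound $e_i$ on the Lipschitz class $\mathcal C_i$. Then there is a scheme for (SVI) with residual bound $4(e_1+\dots+e_m)$ under Assumption A. It evaluates $B_i$ at most $N_i$ times and uses at most $\sum_iK_i$ resolvents.*

*Proof* Run Algorithm 3.1 with the modules of Lemma 3.3(b). After its lifetime $T_i$, module $i$ keeps posting its final pair $(c^i_K,\tau^i_K)$. At time $T=\max_iT_i$, execute step 1 once more and call the result $p$. Put

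$$\hat a^i=(c_K^i-p)/\tau_K^i,\qquad v_i=\hat a^i+B_ip,\qquad v=\sum_iv_i.$$

Then $\sum_i\hat a^i\in Ap$, so $v\in(A+\sum_iB_i)p$.

For $t>T_i$ we have $\langle a^i(t)-\hat a^i,z(t)-p\rangle=-\|z(t)-p\|^2/\tau_K^i\le0$. Thus (3.4) for module $i$ remains true with the integral taken over $[0,T]$. By (3.1) and monotonicity, the sum of these $m$ integrals is nonnegative. Therefore $\sum_i\|v_i\|^2/(4e_i)\le-\langle v,p\rangle$, and the Cauchy–Schwarz inequality gives

$$\|v\|^2\le-4\Big(\sum_ie_i\Big)\langle v,p\rangle.\tag{3.6}$$

If $x^*$ solves (SVI), then $\langle v,p-x^*\rangle\ge0$. Hence $-\langle v,p\rangle\le\|v\|\,\|x^*\|$, and the bound follows. □

Let $E_i(N)$ be the infimum of the gap bounds on $\mathcal C_i$ of schemes with at most $N$ forward steps. Define $E(N_1,\dots,N_m)$ in the same way for (SVI).

**Corollary 3.6** *For all quadratic classes and all budgets,*

$$\max_iE_i(N_i)\le E(N_1,\dots,N_m)\le\sum_iE_i(N_i).$$

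*For Lipschitz classes the same holds for residual bounds, with a factor 4 on the right.*

*Proof* For the lower bound, take all but one of the $B_i$ equal to zero. The upper bounds are Theorems 3.4 and 3.5. □

## 4 A Multirate Splitting Method Without Prior Constants

Inequality (3.4) involves neither a solution nor a Lipschitz constant. It can be checked with one more evaluation of $B_i$, and a failure identifies an operator whose class was guessed wrongly. We use it as a separate linesearch for each summand.

**Condition B** For each $i$, we are given $e_i>0$ and a list of Lipschitz classes $\mathcal C_{i,0},\mathcal C_{i,1},\dots$. For $\mathcal C_{i,j}$ we have a scheme with residual bound $e_i$ and at most $N_{i,j}$ forward steps, where $N_{i,j}$ is nondecreasing in $j$. The map $B_i$ belongs to some class of its list. The first such index, $j_i^*$, is unknown.

Section 6 gives lists that cover all monotone Lipschitz maps, for any $e_i>0$.

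**Algorithm 4.1** [Multirate splitting method with linesearch]

**Initialization:** Choose $x_0\in H$. Put $\lambda=8\sum_ie_i$ and $j_1=\dots=j_m=0$.

**Iterative steps:** Given $x_n$, proceed as follows.

1. Run the method of Theorem 3.5 for the classes $\mathcal C_{i,j_i}$ on the operators $A(x_n+\cdot)+\lambda I$ and $B_i(x_n+\cdot)$. Obtain $p$ and $v_1,\dots,v_m$.
2. Check (3.4) for each module. If some checks fail, increase the corresponding $j_i$ by one and return to step 1.
3. Put $p_n=x_n+p$ and $x_{n+1}=p_n-\lambda^{-1}\sum_iv_i$.

**Theorem 4.2** *Suppose that $A$ is maximally monotone, Condition B holds and (SVI) has a solution. Then $\{x_n\}$ converges weakly to a solution. The first $n$ iterations evaluate $B_i$ at most*

$$(n+j_1^*+\dots+j_m^*)(N_{i,j_i^*}+1)$$

*times. If $M=A+\sum_iB_i$ is $\mu$-strongly monotone, then*

$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac{6\mu}{8\mu+3\lambda}\Big)\|x_n-x^*\|^2.$$

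*Proof* Lemma 3.3(b) holds for every input. So the check for module $i$ succeeds when $j_i=j_i^*$, whatever the other modules do. Hence $j_i\le j_i^*$ throughout, and at most $\sum_ij_i^*$ runs are rejected. This gives the count.

The derivation of (3.6) used only (3.1) and (3.4), so it applies to each accepted run. It gives $\|\sum_iv_i\|\le\frac\lambda2\|p\|$. Thus

$$\|x_{n+1}-p_n\|\le\tfrac12\|x_n-p_n\|,\qquad u_n:=\lambda(x_n-x_{n+1})\in Mp_n.$$

This is the relative error condition of Solodov and Svaiter [22], and we conclude as they do. For any solution $x^*$, with $\mu=0$ allowed,

$$\begin{aligned}\|x_{n+1}-x^*\|^2-\|x_n-x^*\|^2&=\|x_{n+1}-p_n\|^2-\|x_n-p_n\|^2-\tfrac2\lambda\langle u_n,p_n-x^*\rangle\\&\le-\tfrac34\|x_n-p_n\|^2-\tfrac{2\mu}\lambda\|p_n-x^*\|^2.\end{aligned}$$

So $\{x_n\}$ is Fejér monotone, $x_n-p_n\to0$ and $u_n\to0$. Since $M$ is maximally monotone, every weak cluster point is a solution, and weak convergence follows. For $\mu>0$, the last line is at most $-\big(\frac43+\frac\lambda{2\mu}\big)^{-1}\|x_n-x^*\|^2$. □

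## 5 Composing Arbitrary Deterministic Algorithms

The algorithms of [9] are not schemes, because their stepsizes depend on the iterates. We now allow any such dependence. For $\mu>0$, consider

$$0\in Ax+\mu x+B_1x+\dots+B_mx.\tag{5.1}$$

A *deterministic algorithm* works in $\ell^2$ and makes a bounded number of calls to the $B_i$ and to resolvents of $A$. Each call, and the output, may be an arbitrary function of the earlier answers.

For a Lipschitz class $\mathcal C$ and $m=1$, let $N_{\mathcal C}(\mu)$ be the least number of evaluations of $B$ with which such an algorithm guarantees $\|\hat x-x^*\|\le\frac12\|x^*\|$ for all $B\in\mathcal C$ and all maximally monotone $A$. It is finite by Sect. 6.1(c). It is at least 1, since $\mathcal C$ contains all constant maps.

Setting the other summands to zero shows that every deterministic algorithm with this guarantee for (5.1) needs $N_{\mathcal C_i}(\mu)$ evaluations of $B_i$ in the worst case.

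**Theorem 5.1** *Let $\mathcal C_1,\dots,\mathcal C_m$ be Lipschitz classes, and let $\mu_i>0$ satisfy $\sum_i\mu_i\le\mu/18$. There is a random scheme, drawn independently of the problem, such that under Assumption A the solution of (5.1) satisfies*

$$\mathbb E\|\hat x-x^*\|^2\le\tfrac12\|x^*\|^2.$$

*The expected number of evaluations of $B_i$ is at most $4N_{\mathcal C_i}(\mu_i)+1$. For $\mu_i=\mu/(18m)$ it is at most $Cm\log(2m)\,N_{\mathcal C_i}(\mu)$, with an absolute constant $C$.*

Independent restarts give $\mathbb E\|x_n-x^*\|^2\le2^{-n}\|x_0-x^*\|^2$. For $m=1$, the theorem says that on a known Lipschitz class, random coefficients chosen in advance match every adaptive deterministic rule in mean square, up to a constant factor in the number of evaluations.

A *node* of a scheme is an initial segment of its list of steps that ends with a backward step. Different schemes can share a node. The input of a random module is *nonanticipating* if, during each post, it depends on the drawn scheme only through the current node.

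**Lemma 5.2** *Let $\mathcal C$ be a Lipschitz class and $\mu>0$. There is a random module, taking finitely many values, with at most $N=N_{\mathcal C}(\mu)$ forward steps and $\mathbb P(T>1)\ge\frac14$, such that*

$$\mathbb E\int_0^T\langle a(t)+By+\mu y,z(t)-y\rangle\,dt\le2\mu\|y\|^2\tag{5.2}$$

*for every $B\in\mathcal C$ with $B0=0$, every $y$ and every nonanticipating input.*

*Proof* Let $\mathfrak S$ be the set of schemes with at most $N$ forward steps. A *configuration* consists of a space $H$, a map $B\in\mathcal C$ with $B0=0$, a point $y$, and a vector $a_p$ for each node $p$. It determines a free run of each $S\in\mathfrak S$, with points $z_p$ and output $\hat x_S$. Put $a_y=-By-\mu y$. Call $S$ *consistent* if its pairs $(z_p,a_p)$, together with $(y,a_y)$, form a monotone set.

*Step 1. If every $S\in\mathfrak S$ is consistent, then some $S$ has $\|\hat x_S-y\|\le\frac12\|y\|$.*

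We run an optimal deterministic algorithm against a resisting oracle, as in [20]. We build a scheme step by step, together with a linear isometry $U$ from the span $V$ of its produced vectors into $\ell^2$.

Write the current query as $Uc+x^\perp$, with $c\in V$ and $x^\perp\perp UV$. Append to the scheme a step of the same type and parameter, with argument $c$. The configuration supplies its produced vector. Extend $U$ so that any new direction is orthogonal to all queries made so far. Answer $UBc$ to a forward query and $Uz_p+x^\perp$ to a resolvent query. Decompose the algorithm's output in the same way, as $U\hat x_S+x^\perp$. This defines $S$.

Let $H_0\subset H$ be a separable closed $B$-invariant subspace containing $V$ and $y$. Extend $U$ to $H_0$, with the new directions orthogonal to all queries and to the output. Then every $x^\perp$ above is orthogonal to $UH_0$. By consistency, some maximally monotone $A_0$ on $H_0$ contains $(y,a_y)$ and the pairs of $S$.

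The answers given are exactly those of $UA_0U^*$ and $UBU^*$. The first operator is maximally monotone, and the second lies in $\mathcal C$ by (P3). The solution of this problem is $Uy$. The guarantee of the algorithm therefore gives the claim.

*Step 2. There is a finite set $\mathcal S\subset\mathfrak S$ with the following property: if $y\ne0$ and every $S\in\mathcal S$ is consistent, then some $S\in\mathcal S$ has $\|\hat x_S-y\|^2<\frac12\|y\|^2$.*

Otherwise each finite $\mathcal S$ has a counterexample, and by (P3) we may take $\|y\|=1$ in it. Consistency at a node gives $\langle a_p-a_y,c_p-\tau_pa_p-y\rangle\ge0$, and hence

$$\tau_p\|a_p-a_y\|\le\|c_p-y-\tau_pa_y\|.$$

Also $\|Bx\|\le L\|x\|$. By induction along a fixed scheme $S$, its vectors are bounded uniformly over the counterexamples with $S\in\mathcal S$.

Take an ultrafilter on the finite subsets of $\mathfrak S$ that contains $\{\mathcal S:S\in\mathcal S\}$ for each $S$. By (P4), the ultraproduct of the counterexamples is a configuration. In it $\|y\|=1$, every scheme is consistent, and $\|\hat x_S-y\|^2\ge\frac12$ for all $S$. This contradicts Step 1.

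*Step 3. Multipliers.*

Let $P$ be the set of nodes of the schemes in $\mathcal S$, ordered by extension. Consider configurations with $\|y\|^2+\sum_{p\in P}\|a_p\|^2=1$. Let $G$ be the set of vectors with the coordinates

$$\|\hat x_S-y\|^2-\tfrac12\|y\|^2\ \ (S\in\mathcal S),\qquad\langle a_p-a_q,z_p-z_q\rangle\ \ (q\prec p),\qquad\langle a_p-a_y,z_p-y\rangle\ \ (p\in P).$$

The set $G$ is bounded, convex by (P2), and closed by (P4).

It does not meet the closed nonnegative orthant. For $y\ne0$ this is Step 2. For $y=0$, the inequality displayed in Step 2 forces all $a_p=0$ by induction, contrary to the normalization.

Hence some linear functional with nonnegative coefficients is strictly negative on $G$. By compactness we may make all its coefficients positive. Normalize it so that the coefficients $\pi_S$ of the first group sum to 1. By scaling, every configuration satisfies

$$\sum_S\pi_S\|\hat x_S-y\|^2+\sum_{p,q\in P}X_{pq}\langle a_p-a_y,z_q-y\rangle\le\tfrac12\|y\|^2.\tag{5.3}$$

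Here $X$ is built from the remaining coefficients as in Lemma 3.3. It is positive semidefinite and vanishes at incomparable pairs.

*Step 4. The module.*

Draw $S$ with probability $\pi_S$, and let $\pi(p)>0$ be the probability that $p$ is a node of $S$. Factor $X=\sum_pr_pr_p^\top$ by Lemma 2.5. Give node $p$ the row $(4\mu/\pi(p))^{1/2}r_p$, and form $s_p,\alpha_p,\zeta_p$ with these rows. Multiplying (5.3) by $4\mu$ gives

$$4\mu\,\mathbb E\|\hat x_S-y\|^2+\mathbb E\sum_{p\text{ node of }S}\langle\alpha_p-s_pa_y,\zeta_p-s_py\rangle\le2\mu\|y\|^2.\tag{5.4}$$

With a nonanticipating input, the vector $a_p$ chosen by the module depends only on $p$. These vectors form a configuration, so (5.4) and Lemma 3.2 give (5.2).

It remains to bound the lifetime. Take $B=0$ and $\|y\|=1$. At nodes with $\sum_{q\preceq p}s_q^2\le1$, put $a_p=0$. All vectors produced up to such a node vanish, so its term in (5.4) is $-\mu s_p^2$. At every other node, choose $a_p$ so that $\alpha_p=s_pa_y$, which makes its term zero. The sum along any $S$ is then at least $-\mu$, and $\hat x_S=0$ whenever $T\le1$. Thus $4\mu\,\mathbb P(T\le1)-\mu\le2\mu$. □

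*Proof of Theorem 5.1* Evaluate each $B_i0$, subtract it from $B_i$ and add it to $A$. We may then assume $B_i0=0$. Put $\bar\mu=\sum_i\mu_i$ and $y=x^*$.

Run Algorithm 3.1 on $[0,1]$ with $A+(\mu+\bar\mu)I$ in place of $A$. For $B_i$, use successive independent copies of the module of Lemma 5.2 for $(\mathcal C_i,\mu_i)$, starting a new copy when the previous one ends. Output $\hat x=\int_0^1z(t)\,dt$. The $j$th copy is needed with probability at most $(3/4)^{j-1}$. So at most 4 copies are used on average, which gives the first count.

By (3.1) and the monotonicity of $A$,

$$\sum_i\langle a^i(t)+B_iy+\mu_iy,z(t)-y\rangle\ge\mu\|z(t)-y\|^2+\bar\mu\big(\|z(t)\|^2-\|y\|^2\big).\tag{5.5}$$

To keep all expectations finite, fix $n$. Let $\theta_n$ be the minimum of 1 and the first time at which some operator has finished $n$ copies. For the analysis, replace the input by $y$ after $\theta_n$, so that the integrand in (5.2) vanishes from then on.

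Consider the $j$th copy for $B_i$, with $j\le n$. Condition on its predecessors and on all draws for the other operators. Its input is then nonanticipating. By (5.2), its contribution to the integral of the left side of (5.5) over $[0,\theta_n]$ has expectation at most $(3/4)^{j-1}\,2\mu_i\|y\|^2$. Summing over $i$ and $j$ gives

$$\mu\,\mathbb E\int_0^{\theta_n}\|z(t)-y\|^2dt\le9\bar\mu\|y\|^2\le\tfrac\mu2\|y\|^2.$$

Since $\theta_n\uparrow1$ almost surely, monotone convergence and Jensen's inequality give the error bound.

For the last count, it suffices to show that for integers $t\ge1$,

$$N_{\mathcal C}(\mu/t)\le2t\lceil\log_24t\rceil N_{\mathcal C}(\mu),$$

and to take $t=18m$. Let $x^*$ solve the problem with parameter $\mu/t$, and let $Qx$ be the solution $p$ of $(1-1/t)\mu x\in Ap+\mu p+Bp$. Then $\|Qx-x^*\|\le(1-1/t)\|x-x^*\|$. Starting from $x$, a total of $\lceil\log_24t\rceil$ halvings approximates $Qx$ within $\|x-Qx\|/(4t)\le\|x-x^*\|/(2t)$. The distance to $x^*$ thus shrinks by the factor $1-1/(2t)$, and $2t$ repetitions halve it. □

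**Remark 5.3** The two-operator guarantees cannot be replaced by guarantees for $A=0$. The maps $x\mapsto L\Pi x+b$, with $\Pi$ an orthogonal projection, form a Lipschitz class on which $\mu x+Bx=0$ is solved with two evaluations. A sum of two such maps can be a discrete Laplacian split into odd and even edges. This is the standard type of instance requiring order $\sqrt{L/\mu}$ evaluations; compare [1].

**Remark 5.4** We do not know whether the method in Theorem 5.1 can always be made deterministic. We also make no claim that $N_{\mathcal C_i}(\mu)$ is a lower bound for randomized algorithms.

## 6 Applications

### 6.1 Lipschitz Operators and Gradients

We check that four standard constructions have guarantees of the required form. Throughout, $B$ is monotone and $L$-Lipschitz.

**(a) Tseng's method [23].** Put $x_1=0$ and, for $k=1,\dots,K$,

$$z_k=J_{A/L}(x_k-Bx_k/L),\qquad x_{k+1}=x_k-(a_k+Bz_k)/L.$$

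In every free run $\|x_{k+1}-z_k\|\le\|x_k-z_k\|$. Hence

$$2\langle a_k+Bz_k,z_k-y\rangle\le L\big(\|x_k-y\|^2-\|x_{k+1}-y\|^2\big).$$

By the monotonicity of $B$, (3.5) holds with $X=I/K$ and $e=LD^2/(2K)$. There are $2K$ forward steps.

**(b) An inertial gradient method [2, 8].** Let $B=\nabla\varphi$. Put $z_0=\bar z_0=0$, $\theta_k=2/(k+1)$, $\tau_k=k/(2L)$ and

$$x_k=(1-\theta_k)\bar z_{k-1}+\theta_kz_{k-1},\quad z_k=J_{\tau_kA}(z_{k-1}-\tau_kBx_k),\quad\bar z_k=(1-\theta_k)\bar z_{k-1}+\theta_kz_k.$$

Let $\Phi_k=\frac{k(k+1)}2(\varphi(\bar z_k)-\varphi(y))$. Convexity and the descent lemma give

$$\Phi_k-\Phi_{k-1}\le k\langle Bx_k,z_k-y\rangle+L\|z_k-z_{k-1}\|^2.$$

In every free run $k(Bx_k+a_k)=2L(z_{k-1}-z_k)$. Summation gives $\Phi_K+\sum_kk\langle a_k,z_k-y\rangle\le L\|y\|^2$. Put $w_k=2k/(K(K+1))$, so that $\bar z_K=\sum_kw_kz_k$. By convexity,

$$\sum_kw_k\langle a_k+By,z_k-y\rangle\le2L\|y\|^2/K^2.\tag{6.1}$$

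This is (3.5) with $X=\operatorname{diag}(w)$ and $e=2LD^2/K^2$. There are $K$ forward steps.

**(c) An anchored method [7, 19].** Put $z_0=u_0=0$, $\theta=k/(k+1)$, $v_k=a_k+Bz_k$ and

$$u_k=\theta(z_k-v_k/L),\qquad z_{k+1}=J_{A/L}(\theta z_k-Bu_k/L).$$

The vector $v_0$ occurs only with coefficient zero. With $g=a_{k+1}+Bu_k$, monotonicity and Lipschitz continuity give

$$(k+1)\langle v_{k+1},z_{k+1}\rangle-k\langle v_k,z_k\rangle\le\tfrac{(k+1)^2}L\langle\theta v_k-v_{k+1},g\rangle,\qquad\|v_{k+1}-g\|\le\|\theta v_k-g\|.$$

So $k^2\|v_k\|^2/(2L)+k\langle v_k,z_k\rangle$ is nonincreasing and starts at zero. This yields the residual bound $2L/K$, with at most $2K$ forward steps.

**(d) Small residuals for gradients.** Following the idea of [18], we increase a regularization parameter geometrically. Let $B=\nabla\varphi$, $x_0=0$, $\sigma_j=16^je/20$ and $Q_j=J_{(A+B)/\sigma_j}$.

While $\sigma_j<L$, apply (b) from $x_j$ to $A+\sigma_j(\cdot-x_j)$, with $K=\lceil2^{j+4}\sqrt{2L/\sigma_j}\rceil$. By (6.1) and strong monotonicity, its output $x_{j+1}=\bar z_K$ satisfies

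$$\|x_{j+1}-Q_jx_j\|\le2^{-j-4}\|x_j-Q_jx_j\|.$$

Put $\rho_j=\sigma_j\|x_j-Q_jx_j\|$. The Yosida approximation $\sigma_{j+1}(I-Q_{j+1})$ is $\sigma_{j+1}$-Lipschitz and has norm at most $\rho_j$ at $Q_jx_j$. Hence $\rho_{j+1}\le(1+2^{-j})\rho_j$, and $\rho_j\le5\sigma_0\|x^*\|$ for all $j$.

At the first $j$ with $\sigma_j\ge L$, output $p=J_{A/\sigma_j}(x_j-Bx_j/\sigma_j)$. Then $\|p-Q_jx_j\|\le\|x_j-Q_jx_j\|$, so the residual is at most $2\sigma_j\|x_j-p\|\le4\rho_j$. This scheme has residual bound $e$ and uses $O(1+\sqrt{L/e})$ forward steps.

In (a) and (b) the matrix $X$ is diagonal. Each module is then the original method, with its $k$th resolvent replaced by the mean of $z(t)$ over an interval of length $X_{kk}$.

**Corollary 6.1** *Let $A$ be maximally monotone, let $B_i$ be monotone and $L_i$-Lipschitz, and let $B_i$ be a gradient for $i\in\Gamma$.*

(i) *Run Algorithm 3.1 with module (b) for $i\in\Gamma$ and module (a) otherwise, each with $K_i$ iterations. It has gap bound*

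$$D^2\Big(\sum_{i\in\Gamma}\frac{2L_i}{K_i^2}+\sum_{i\notin\Gamma}\frac{L_i}{2K_i}\Big).$$

(ii) *For any $e_i>0$, Algorithm 4.1 can be run without knowing $\Gamma$ or the $L_i$. Each run evaluates $B_i$ at most $O(1+\sqrt{L_i/e_i})$ times for $i\in\Gamma$, and $O(1+L_i/e_i)$ times otherwise. In total, $O(\sum_i\log(2+L_i/e_i))$ runs are rejected.*

*Proof* Part (i) follows from the proof of Theorem 3.4. For (ii), list alternately the $2^je_i$-Lipschitz monotone maps and the $4^je_i$-Lipschitz monotone gradients, for $j=0,1,\dots$. By (c) and (d), both classes have schemes with residual bound $e_i$ and $O(2^j)$ forward steps. Apply the counting argument of Theorem 4.2. □

### 6.2 Composite Problems

Consider the minimization problem of [9, 10],

$$\min_{x\in H}\ f(x)+\sum_{j=1}^d(g_j\,\square\,l_j)(\mathcal L_jx)+h(x).$$

All functions are proper, convex and lower semicontinuous, the $\mathcal L_j$ are bounded linear operators, $\nabla h$ is $\beta_0$-Lipschitz, and $\nabla l_j^*$ is $\beta_j$-Lipschitz.

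Its primal-dual inclusion in the variables $(x,v_1,\dots,v_d)$ has the form (SVI), with $A=\partial f\times\partial g_1^*\times\dots\times\partial g_d^*$. There are $2d+1$ single-valued summands: the gradients $\nabla h$ and $\nabla l_j^*$ on their blocks, and the skew maps $(x,v_j)\mapsto(\mathcal L_j^*v_j,-\mathcal L_jx)$.

Allow $N_0$ evaluations of $\nabla h$, $N_j$ evaluations of $\nabla l_j^*$, and $2K_j$ applications of each of $\mathcal L_j$ and $\mathcal L_j^*$. For every choice of these budgets, Corollary 6.1(i) gives the gap bound

$$D^2\Big(\sum_{j=0}^d\frac{2\beta_j}{N_j^2}+\sum_{j=1}^d\frac{\|\mathcal L_j\|}{2K_j}\Big).$$

In the composite monotone inclusion of [9, Problem 5.5], the gradients are replaced by monotone Lipschitz maps. Theorems 3.4, 3.5 and 4.2 then allow each of them to be handled by any scheme for a Lipschitz class that contains it.
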